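\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\IPM}{\mathrm{IPM}}
\newcommand{\DRM}{\mathrm{DRM}}

\title{Elementary Analysis of Stratified Maximum Likelihood Density Ratio
Estimation: The KL--IPM Bridge and the $L^2$ Rate}
\author{Claude}
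\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main results of Kato,
Imaizumi and Minami on density-ratio estimation (DRE) under stratified
sampling. The expected likelihood is maximized at the true ratio; its maximum
links the Kullback--Leibler (KL) divergence to an integral probability metric
(IPM); and its empirical maximizer over ReLU networks has $L^2$ error
$O_{\PP}(N^{-1/(2+\gamma)})$, where $N$ is the smaller sample size. The original
proof of the rate rests on a uniform increment bound for empirical processes
and on entropy estimates for networks. We need only a one-variable identity, a
two-point inequality, and a count of the cells cut out by hyperplanes. No
theorem on empirical processes or network capacity is quoted. The argument gives
the stronger rate $\sqrt{\log N/N}$ in root mean square, for unbounded weights
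and unbounded domains. We also correct two points in the printed statement of
the KL--IPM link.
\end{abstract}

\section{Introduction}
Many divergences between distributions can be computed from the ratio of their
densities. \citet{KIM2022}, referred to below as KIM, estimate this ratio by
maximizing a likelihood that gives weights $\lambda$ and $1-\lambda$ to samples
from the two distributions.\footnote{All statement numbers and corrections refer
to the arXiv text of January 2022. A conference version is \citet{KIM2023}.}
Their main result is that this likelihood recovers the ratio, and it comes in two
forms. In the population, the true ratio is the maximizer (their Theorem~3.5),
and the maximum is a KL-divergence or an IPM according to the value of $\lambda$
(their Theorem~5.2). In the sample, the maximizer over a class of ReLU networks
converges at an almost parametric rate (their Theorem~3.7).

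Nearly all of the technical work lies in the rate. KIM expand the objective in a
Taylor series and control the stochastic term by Lemma~5.13 of
\citet{vandeGeer2000}, which is proved by chaining and peeling. They verify its
hypotheses with an entropy bound of \citet{SchmidtHieber2020} and lemmas of
\citet{KatoTeshima2021}, and then solve an implicit inequality for the error,
case by case.

In this paper, we replace that chain of results with a direct argument. The loss
in the expected objective is an integral in one variable. Its sign gives the
population statements, and its size gives a quadratic lower bound with no
remainder. Half of this quadratic term absorbs the sampling noise, as one sees
by exchanging each observation with an independent copy. Our contributions are
the following.
\begin{itemize}
\item We prove the $L^2$ rate from first principles, without chaining, peeling,
contraction, or VC theorems. The bound is non-asymptotic and implies KIM's rate
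for every $\gamma\in(0,2)$.
\item From the same identity, we solve the constrained and unconstrained
population problems together, for ordinary and stratified sampling.
\item We deduce the KL--IPM link. Its printed form omits a normalization and
interchanges two support conditions; we give counterexamples and prove the
corrected form.
\end{itemize}

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:dre} states the
identity and the results on estimation. Section~\ref{sec:drm} treats the
divergences and credits the earlier ideas that we use. The appendices contain
the complete proofs.

\section{Problem Setting of DRE}
\label{sec:setting}
Let $\PP$ and $\QQ$ have densities $p$ and $q$ on a Borel set
$\cW\subseteq\mathbb{R}^d$. Put $\cW_p=\{p>0\}$, $\cW_q=\{q>0\}$ and
$\cW^*=\cW_p\cap\cW_q$. The data are i.i.d.\ samples $X_1,\dots,X_n$ from $\PP$
and $Z_1,\dots,Z_m$ from $\QQ$.

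\begin{definition}
\label{def:true}
A class $\cR$ of measurable functions $\cW\to(0,\infty)$ \emph{contains the true
ratio} if some $r^*\in\cR$ equals $p/q$ on $\cW^*$, and every $r\in\cR$
satisfies
\[
r\le r^*\ \text{ on }\cW_p\setminus\cW_q,\qquad
r\ge r^*\ \text{ on }\cW_q\setminus\cW_p .
\]
\end{definition}

The two inequalities are vacuous when the supports agree. They hold with
equality under KIM's convention that the models take prescribed constant values
outside $\cW^*$ (their Definition~3.2, as used in their Appendix~B).

\paragraph{Notation.}
We write $\mu f=\int f\,\mathrm{d}\mu$ and $N=\min\{n,m\}$. The empirical
measures are $\PP_n$ and $\QQ_m$. The weight $\lambda\in[0,1]$ is arbitrary, and
terms of weight zero are dropped. Population objectives are assumed to be
defined as extended real numbers, and estimators to be measurable. A
\emph{$\delta$-net of $\cF$ on a list of points} is a subset of $\cF$ such that
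every $f\in\cF$ is within $\delta$ of one of its members at all those points.

\section{Maximum Likelihood DRE}
\label{sec:dre}

\subsection{Recap: The Likelihood under Stratified Sampling}
KIM's expected log-likelihood and normalizing functionals are
\begin{gather*}
\cK(r)=\lambda\,\PP\log r-(1-\lambda)\,\QQ\log r,\\
T_1(r)=\int_{\cW^*}rq\,\mathrm{d}x+\PP(\cW_p\setminus\cW_q),\qquad
T_2(r)=\int_{\cW^*}\frac pr\,\mathrm{d}x+\QQ(\cW_q\setminus\cW_p).
\end{gather*}
The constrained problem maximizes $\cK$ over
$C(\cR)=\{r\in\cR:T_1(r)=T_2(r)=1\}$. Ordinary sampling means $\lambda=1$ with
only the constraint $T_1=1$, or $\lambda=0$ with only $T_2=1$. Up to an additive
constant, the unconstrained objective is
\[
\widetilde\cK(r)=\cK(r)-\lambda T_1(r)-(1-\lambda)T_2(r).
\]
KIM absorb their roughness penalty into the function class (their Section~3.6),
and it does not enter their proofs of Theorems~3.5 and~3.7. We adopt the same
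convention.

Collecting the terms that belong to each sample, we write their empirical
objective as
\[
\widehat\cK(r)=\PP_n\phi(r)-\QQ_m\psi(r),\qquad
\phi(t)=\lambda\log t-\frac{1-\lambda}{t},\quad
\psi(t)=\lambda t+(1-\lambda)\log t .
\]

\subsection{The Population Maximizer}
We have $\phi'(t)=\lambda/t+(1-\lambda)/t^2>0$ and $\psi'(t)=t\phi'(t)$. Hence,
at every point of $\cW$,
\begin{equation}
\label{eq:identity}
\Gamma_r:=\big(p\,\phi(r^*)-q\,\psi(r^*)\big)-\big(p\,\phi(r)-q\,\psi(r)\big)
=\int_{r^*}^{r}(tq-p)\,\phi'(t)\,\mathrm{d}t .
\end{equation}
On $\cW^*$, the factor $tq-p$ equals $q(t-r^*)$, so $\Gamma_r>0$ unless $r=r^*$.
This gives Theorem~3.5 of KIM.

\begin{theorem}
\label{thm:population}
Suppose that $\cR$ contains the true ratio. Then $r^*$ maximizes
$\widetilde\cK$ over $\cR$, maximizes $\cK$ over $C(\cR)$, and solves both
ordinary sampling problems. In each problem, if the maximum is finite, every
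maximizer equals $r^*$ almost everywhere on $\cW^*$.
\end{theorem}
See Appendix~\ref{app:population} for the proof.

\subsection{Estimation Error Bounds}
\begin{assumption}
\label{ass:network}
The class $\cH$ is a set of feedforward ReLU networks of depth at most $L$ and
width at most $w$. On $\cW$, they take values in $[1/B,B]$ for an integer
$B\ge1$.
\end{assumption}

This covers the class in Definition~D.5 of KIM, whose networks have bounded
depth and width and take values in a fixed interval $(b_r,B_r)$. Here $b_r>0$,
as their proof also requires when it treats $\log r$ as a Lipschitz function of
$r$. Their sparsity constraint may be imposed but is not needed.

\begin{theorem}[$L^2$ convergence rate]
\label{thm:rate}
Let $\cH$ satisfy Assumption~\ref{ass:network} and contain the true ratio. Let
$\hat r\in\cH$ satisfy $\widehat\cK(\hat r)\ge\widehat\cK(r^*)-\eta$ for a
constant $\eta\ge0$. Then, for all $n,m\ge1$ and $\lambda\in[0,1]$,
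\[
\EE\Big[\|\hat r-r^*\|_{L^2(\PP)}^2+\|\hat r-r^*\|_{L^2(\QQ)}^2\Big]
\le c\,\frac{\log(eN)}{N}+8B^3\eta,
\]
where $c$ depends only on $d,L,w,B$. In particular, if $\hat r$ maximizes
$\widehat\cK$ over $\cH$, then
\[
\max\Big\{\|\hat r-r^*\|_{L^2(\QQ)},\ \|1/\hat r-1/r^*\|_{L^2(\PP)}\Big\}
=O_{\PP}\Big(\sqrt{\log N/N}\Big).
\]
\end{theorem}
See Appendix~\ref{app:rate} for the proof. Since
$\sqrt{\log N/N}=o(N^{-1/(2+\gamma)})$ for every $\gamma>0$, this implies
Theorem~3.7 of KIM, even without the factors $\lambda$ and $1-\lambda$ that
multiply the two norms there. A maximizer of $\widehat\cK-\alpha\Psi$, for a
penalty $\Psi\ge0$, is covered by taking $\eta=\alpha\Psi(r^*)$.

The proof approximates networks only at finitely many points, and this also
closes a gap. The supremum-norm entropy bound of \citet{SchmidtHieber2020}
assumes bounded weights, but Definition~D.5 of KIM does not. Without that
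assumption the entropy can be infinite: on $[0,1]$, the networks
$1+\frac12\{(2^jx)_+-(2^jx-1)_+\}$, $j\ge1$, have pairwise distances at least
$1/4$.

\section{The Density Ratio Metrics (DRMs)}
\label{sec:drm}

\subsection{From the DRMs to the KL-divergence and the IPMs}
The two quantities that KIM compare are
\[
\DRM^\lambda_{\cR}(\PP\|\QQ)=\sup_{r\in C(\cR)}\cK(r),\qquad
\IPM_{\cG}(\PP\|\QQ)=\sup_{g\in\cG}\,(\PP g-\QQ g).
\]

\begin{theorem}
\label{thm:bridge}
Let $\cR=\{e^g:g\in\cG\}$ and $\cG_0=\{g\in\cG:T_1(e^g)=T_2(e^g)=1\}$. Then
\[
\DRM^{1/2}_{\cR}(\PP\|\QQ)=\tfrac12\,\IPM_{\cG_0}(\PP\|\QQ).
\]
If $\cR$ also contains the true ratio, then
\begin{align*}
\DRM^1_{\cR}(\PP\|\QQ)&=\KL(\PP\|\QQ)&&\text{if }\cW_p\subseteq\cW_q,\\
\DRM^0_{\cR}(\PP\|\QQ)&=\KL(\QQ\|\PP)&&\text{if }\cW_q\subseteq\cW_p,\\
\DRM^\lambda_{\cR}(\PP\|\QQ)&=\lambda\KL(\PP\|\QQ)+(1-\lambda)\KL(\QQ\|\PP)
&&\text{if }\cW_p=\cW_q.
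\end{align*}
\end{theorem}
See Appendix~\ref{app:bridge} for the proof. This is Theorem~5.2 of KIM with two
necessary corrections.

First, their statement has $\cG$ in place of $\cG_0$. The two agree when the
members of $\cG$ are normalized, as in their Section~4.2, but the printed
identity fails in general. On $[0,1]$, take $p(x)=x+\frac12$, $q=1$ and
$\cG=\{t\log p:|t|\le2\}$. With $J=\KL(\PP\|\QQ)+\KL(\QQ\|\PP)>0$, we get
$\DRM^{1/2}_{\cR}=J/2$, whereas $\frac12\IPM_{\cG}=J$. Note that $\cG_0$ depends
on $\PP$ and $\QQ$.

Second, their statement has the two inclusions the other way round, which
matters only when the supports differ. If $\PP$ and $\QQ$ are uniform on $[0,2]$
and $[0,1]$, and $\cR=\{r^*\}$ with $r^*$ constant on $(1,2]$, then
$\cW_q\subseteq\cW_p$ and $\DRM^1_{\cR}$ is finite, but $\KL(\PP\|\QQ)=\infty$.

\subsection{Related Work}
\textbf{DRE methods.}
For $\lambda=1$, Theorem~\ref{thm:population} is Gibbs' inequality in the
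variational form used by \citet{Nguyen2010}. Identity~\eqref{eq:identity} is an
instance of the integral representation of proper losses and Bregman divergences
\citep{ReidWilliamson2011}, whose role in DRE is explained by
\citet{Sugiyama2012} and \citet{MenonOng2016}. It shows that the stratified
likelihood is a single loss of this kind, so $r$ and $1/r$ need no separate
analyses. The closest later error bounds are those of \citet{Zheng2026} and
\citet{Xu2025}. They obtain nonparametric rates, also for unbounded ratios, which
we do not attempt here.

\textbf{Fast rates.}
The exchange with an independent sample goes back to \citet{VC1971}. Using a
negative quadratic term in place of localization is the offset method of
\citet{Liang2015}, applied to networks by \citet{Duan2023}. The two-point
inequality~\eqref{eq:twopoint} is a version, with cruder constants, of the main
technical lemma of \citet{Grunwald2021}. We put the quadratic term on the
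independent copy alone, so no empirical norm has to be compared with a
population norm.

\textbf{Complexity of networks.}
The usual way to finish an offset argument is to quote a pseudo-dimension bound
\citep{Bartlett2019} and a theorem that converts it to covering numbers. We
instead write a network as a difference of maxima of affine functions, as in
\citet{Zhang2018}, and use the classical recursion for hyperplane arrangements
\citep[cf.][]{Cover1965}. The resulting constant grows much faster with the
architecture, which is fixed in KIM's theorem. These ingredients are known; our
contribution is to combine them into a proof that needs no auxiliary theory.

\section{Conclusion}
The relation $\psi'(t)=t\phi'(t)$ identifies both the maximizer and the curvature
of the stratified likelihood. The maximizer gives the link between the
KL-divergence and the IPMs. The curvature, with one exchange argument and one
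count, gives the $L^2$ rate.

\appendix

\section{Proof of Theorem~\ref{thm:population}}
\label{app:population}
\begin{proof}
Up to a constant, $\widetilde\cK(r)$ is the integral of the function equal to
\[
p\,\phi(r)-q\,\psi(r)\ \text{ on }\cW^*,\qquad
\lambda p\log r\ \text{ on }\cW_p\setminus\cW_q,\qquad
-(1-\lambda)q\log r\ \text{ on }\cW_q\setminus\cW_p .
\]
By \eqref{eq:identity}, the first expression has its unique maximum at $r=r^*$.
By Definition~\ref{def:true}, $r^*$ also maximizes the other two within $\cR$.
Integration proves the claims for $\widetilde\cK$. Substitution gives
$T_1(r^*)=T_2(r^*)=1$, so $r^*$ is feasible in every constrained problem. On each
feasible set $\cK=\widetilde\cK+1$, and the remaining claims follow.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}
We use two lemmas, which are proved after the theorem.

\begin{lemma}[Exchange]
\label{lem:swap}
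Let $\cF$ be a countable class of measurable functions with $|f|\le1/8$. Suppose
that on every list of $2k$ points, $\cF$ has a $(1/k)$-net of size at most $M$.
If $\mu_k$ is the empirical measure of $k$ i.i.d.\ draws from $\mu$, then
\[
\EE\sup_{f\in\cF}\big\{\mu_kf-\mu f-8\mu f^2\big\}\le\frac{4+\log M}{k}.
\]
\end{lemma}

\begin{lemma}[Counting]
\label{lem:count}
There is an integer $A=A(d,L,w)$ such that, on every list of $2k$ points of
$\cW$, any class satisfying Assumption~\ref{ass:network} has a $(1/k)$-net of
size at most $M_k=(4BA^2k^2+1)^{2A(d+1)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Write $\rho(r)=(\PP+\QQ)(r-r^*)^2$ for $r\in\cH$. On $[1/B,B]$ we have
$B^{-2}\le\phi'\le B^2$ and $0<\psi'\le B^2$.

For $t$ strictly between $r^*(x)$ and $r(x)$,
\[
\frac{tq-p}{t-r^*}\ge\frac{p+q}{2B}.
\]
Indeed, on $\cW^*$ the left side is $q$, and $p\le Bq$. Where $p=0$, it is
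$tq/(t-r^*)\ge q$, because $t>r^*$ if $q>0$. Where $q=0<p$, it is
$p/(r^*-t)\ge p/B$, because $t<r^*$. Integrating first in \eqref{eq:identity} and
then over $\cW$, we obtain
\begin{equation}
\label{eq:curvature}
\int\Gamma_r\,\mathrm{d}x\ge\frac{\rho(r)}{4B^3}.
\end{equation}

Set $\varepsilon=1/(64B^7)$ and
\[
f_r=\varepsilon\big(\phi(r)-\phi(r^*)\big),\qquad
h_r=-\varepsilon\big(\psi(r)-\psi(r^*)\big).
\]
Both are bounded in absolute value by $\varepsilon B^2|r-r^*|\le1/8$. Since
$\PP f_r+\QQ h_r=-\varepsilon\int\Gamma_r\,\mathrm{d}x$, inequality
\eqref{eq:curvature} gives
\begin{equation}
\label{eq:drift}
\PP(f_r+8f_r^2)+\QQ(h_r+8h_r^2)
\le\Big(-\frac{\varepsilon}{4B^3}+8\varepsilon^2B^4\Big)\rho(r)
=-\frac{\varepsilon\rho(r)}{8B^3}.
\end{equation}
Define
\[
U=\sup_{r\in\cH}\big\{\PP_nf_r-\PP(f_r+8f_r^2)\big\},\qquad
V=\sup_{r\in\cH}\big\{\QQ_mh_r-\QQ(h_r+8h_r^2)\big\}.
\]
By the hypothesis on $\hat r$ and by \eqref{eq:drift},
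\begin{equation}
\label{eq:basic}
-\varepsilon\eta\le\varepsilon\big(\widehat\cK(\hat r)-\widehat\cK(r^*)\big)
=\PP_nf_{\hat r}+\QQ_mh_{\hat r}
\le U+V-\frac{\varepsilon\rho(\hat r)}{8B^3}.
\end{equation}

At each point, a network is continuous in its parameters. By bounded
convergence, $U$ and $V$ are therefore unchanged if we restrict to a countable
dense set of the parameters that describe $\cH$. Lemma~\ref{lem:count} applies to
this subclass. Since $\varepsilon B^2\le1$, its $(1/k)$-nets give $(1/k)$-nets of
$\{f_r\}$ and $\{h_r\}$. Applying Lemma~\ref{lem:swap} to $U$ and $V$ in
\eqref{eq:basic} yields
\[
\EE\rho(\hat r)\le512B^{10}\Big(\frac{4+\log M_n}{n}+\frac{4+\log M_m}{m}\Big)
+8B^3\eta .
\]
This is the first claim, because $\log M_k=O(\log(ek))$ and $\log(ek)/k$ is
decreasing for $k\ge1$. The second claim follows with $\eta=0$ from Markov's
inequality and $|1/\hat r-1/r^*|\le B^2|\hat r-r^*|$.
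\end{proof}

\subsection{Bounding the Empirical Deviations}
\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Put $\Delta(u,v)=u-v-8v^2$. For $|u|,|v|\le1/8$ we have $|1+4(u+v)|\le2$, so
$\cosh y\le e^{y^2/2}$ gives
\begin{equation}
\label{eq:twopoint}
\begin{aligned}
\frac{e^{\Delta(u,v)}+e^{\Delta(v,u)}}{2}
&=e^{-4(u^2+v^2)}\cosh\big((u-v)(1+4(u+v))\big)\\
&\le e^{-4(u^2+v^2)+2(u-v)^2}\le1 .
\end{aligned}
\end{equation}
Let $Y_1,\dots,Y_k$ be the sample, let $Y'_1,\dots,Y'_k$ be an independent copy,
and set $S(f)=\sum_{i=1}^k\Delta(f(Y_i),f(Y'_i))$. Its conditional mean given the
sample is $k(\mu_kf-\mu f-8\mu f^2)$. Thus it suffices to prove
$\EE\sup_fS(f)\le4+\log M$.

Let $\tau$ be an independent, uniformly random subset of $\{1,\dots,k\}$. Define
$S_\tau$ by exchanging $Y_i$ and $Y'_i$ in $S$ for all $i\in\tau$. Then
$\sup_fS_\tau(f)$ and $\sup_fS(f)$ have the same law.

Fix the $2k$ points and a $(1/k)$-net $\cF_0$ on them, with $|\cF_0|\le M$. On
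$[-1/8,1/8]^2$ we have $|\partial_u\Delta|+|\partial_v\Delta|\le4$. Hence replacing
$f$ by its neighbor in $\cF_0$ changes $S_\tau(f)$ by at most $4$. Multiplying
\eqref{eq:twopoint} over the $k$ pairs gives $\EE_\tau e^{S_\tau(f)}\le1$ for
each $f$. By Jensen's inequality,
\[
\EE_\tau\sup_{f\in\cF}S_\tau(f)
\le4+\EE_\tau\log\sum_{f\in\cF_0}e^{S_\tau(f)}\le4+\log M .
\]
Taking the expectation over the $2k$ points finishes the proof.
\end{proof}

\subsection{Complexity of the Hypothesis Class}
\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $s(T,D)$ be the largest number of sign vectors in $\{-,0,+\}^T$ attained by
$T$ affine functions on $\mathbb{R}^D$. We first show that
\begin{equation}
\label{eq:signs}
s(T,D)\le(2T+1)^D .
\end{equation}
This is clear if $T=0$ or $D=0$. Otherwise, the signs of the first $T-1$
functions partition $\mathbb{R}^D$ into convex cells. If the last function is
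constant, it splits no cell. If not, it splits only cells that meet its zero
hyperplane, each into at most three parts. By induction,
\[
s(T,D)\le s(T-1,D)+2s(T-1,D-1)\le(2T-1)^{D-1}(2T+1)\le(2T+1)^D .
\]

Next, consider functions $u-v$, where $u$ and $v$ are maxima of finitely many
affine functions. They include the affine functions and are closed under scalar
multiples. They are closed under sums and under the ReLU, because
\[
\max_ia_i+\max_ja'_j=\max_{i,j}(a_i+a'_j),\qquad (u-v)_+=\max\{u,v\}-v .
\]
In each operation, the number of affine terms in the output is bounded in terms
of the numbers in the input. A network uses a bounded number of these operations.
So, repeating terms if necessary, there is $A=A(d,L,w)$ such that every $r\in\cH$
can be written as
\[
r=\max_{i\le A}a_i-\max_{j\le A}b_j=\max_{i\le A}\,\min_{j\le A}\,(a_i-b_j)
\]
with $a_i,b_j$ affine. Fix one such representation for each $r$, and let
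$\theta(r)\in\mathbb{R}^{2A(d+1)}$ list its coefficients.

Given $x_1,\dots,x_{2k}\in\cW$, the $T=2BA^2k^2$ quantities
\[
a_i(x_\nu)-b_j(x_\nu)-\ell/k,\qquad
1\le i,j\le A,\quad 1\le\nu\le2k,\quad 1\le\ell\le Bk,
\]
are affine functions of $\theta$. Their signs decide every inequality
$r(x_\nu)>\ell/k$. Two members of $\cH$ with the same sign vector therefore
differ by at most $1/k$ at every $x_\nu$. Choose one member for each sign vector
that occurs. By \eqref{eq:signs}, this net has at most $M_k$ elements.
\end{proof}

\section{Proof of Theorem~\ref{thm:bridge}}
\label{app:bridge}
\begin{proof}
For $\lambda=1/2$ we have $\cK(e^g)=\frac12(\PP g-\QQ g)$, and $e^g\in C(\cR)$
exactly when $g\in\cG_0$. Taking suprema gives the first identity. If $\cR$
contains the true ratio, Theorem~\ref{thm:population} gives
\[
\DRM^\lambda_{\cR}(\PP\|\QQ)=\lambda\,\PP\log r^*+(1-\lambda)\,\QQ\log(1/r^*).
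\]
If $\cW_p\subseteq\cW_q$, then $r^*=p/q$ holds $\PP$-almost surely, so
$\PP\log r^*=\KL(\PP\|\QQ)$. Likewise, $\QQ\log(1/r^*)=\KL(\QQ\|\PP)$ if
$\cW_q\subseteq\cW_p$. The other three identities follow.
\end{proof}

\end{document}
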